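# Fast Range-Summable Random Variables That Dominate Four-Wise Independence on Nonnegative Frequencies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AMS-sketches estimate the size of a join from $m$ counters, each driven by a family of $\pm1$ random variables. When the input consists of intervals, the families must be fast range-summable. Rusu and Dobra argued that the extended Hamming scheme (EH3) is as accurate as 4-wise independent schemes, and more accurate on low-skew data. Their argument is an average-case one. On a domain of size $N$, the variance of EH3 can be $\Omega(N)$ times the 4-wise variance.

We give a scheme for which the claim holds in the worst case. For powers of two $2\le m<N$, it generates all $m$ families from $4\log_2N-3$ bits. Its variance is at most the 4-wise variance for all nonnegative frequencies, and at most twice that for signed ones. It is exact when both inputs are equi-width $m$-bucket histograms on a common dyadic interval, whatever its position and size. No unbiased linear sketch that uses $m$ counters and the inner-product estimator improves on it for one nonnegative input without losing on another. With $O(m)$ words of buffer, an interval is added to the entire sketch in $O(\log N)$ time.

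## 1. INTRODUCTION

The size of the join of two relations is the inner product of their frequency vectors $r$ and $s$. In streaming and distributed settings these vectors are too large to keep, and AMS-sketches [1, 2] replace them by $m$ signed sums. With independent 4-wise independent families of signs, the estimate has variance $V(r,s)/m$, where $V$ is given in (1) below. Applications such as spatial joins [7] and $L^1$-differences [8] supply whole intervals at once, so the signs must also be easy to sum over intervals.

Rusu and Dobra [19] studied the scheme EH3 of Feigenbaum et al. [8] for this purpose. They gave a logarithmic-time summation algorithm and observed that some fourth moments of EH3 are negative. Under independence assumptions on the data, they concluded that its variance is close to the 4-wise variance. They also showed that it is zero for uniform data on a domain whose size is a power of 4.

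Range-summable families with true 4-wise independence are given by Calderbank et al. [3] and, up to sampling precision, by Meng et al. [15]. Any such family has variance exactly $V/m$, so it loses the advantage on low-skew data. We show that the guarantee and the advantage can be had together. Throughout, $N=2^n$ and $m=2^\mu$ with $1\le\mu<n$. The contributions are the following:

- We define the *scrambled Rudin–Shapiro scheme* (RS3), which generates $m$ correlated 3-wise independent families from $4n-3$ bits. We compute its variance exactly. It is at most $V/m$ for all nonnegative inputs and at most $2V/m$ for all real inputs (Theorem 3).

- We bound the variance by the distance of the inputs from $m$-bucket histograms on any common dyadic interval (Theorem 4). After a random shift, nonnegative inputs of bounded variation supported in a common interval of length $L$ have variance $O(L^2\log m/m^2)$ (Corollary 1). The 4-wise variance is $\Theta(L^2/m)$ already for the self-join of one interval.

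- We prove that RS3 cannot itself be dominated on nonnegative inputs by any unbiased linear sketch with $m$ counters and the inner-product estimator, whatever its seed length or running time (Theorem 5).

- We show that, after a shared $O(n)$-time step, each family is range-summable in the same asymptotic time as EH3. With $O(m)$ words of buffer, the entire sketch is updated in $O(n)$ time per interval (Theorem 2).

Section 2 fixes notation and Section 3 defines the scheme. Section 4 treats range-summation and Section 5 the variance. Section 6 compares RS3 with earlier sketches, and Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 Sketches

Let $I=\{0,\dots,N-1\}$ and $r,s\in\mathbb R^I$. Given $\pm1$ families $\xi^t$ indexed by $t\in\{0,1\}^\mu$, the counters and the estimator are
$$X_t(r)=\sum_{i\in I}r_i\xi^t_i,\qquad X=\frac1m\sum_tX_t(r)X_t(s).$$
If the families are independent and each is 4-wise independent, then $E[X]=\langle r,s\rangle$ and $\mathrm{Var}(X)=V(r,s)/m$ [19, Eq. (11)], where
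$$V(r,s)=\|r\|^2\|s\|^2+\langle r,s\rangle^2-2\sum_ir_i^2s_i^2=\sum_{i<j}(r_is_j+r_js_i)^2.\tag{1}$$

Running times count word operations. A word holds an index or a counter. Arithmetic, shifts, Boolean operations and parity take constant time.

### 2.2 Dyadic Intervals and Histograms

The bits of $x\in I$ are $x_1,\dots,x_n$, with $x_1$ the least significant. Bits at positions outside $1,\dots,n$ are zero. For $x\neq0$, $\mathrm{top}(x)$ is the largest $j$ with $x_j=1$. We write $\oplus$ for XOR, $x\cdot y$ for the dot product over $GF(2)$, and $\mathbf 1_K$ for the indicator vector of a set $K$.

A *dyadic interval of height $p$* consists of the $2^p$ indices with prescribed bits above position $p$. The minimal dyadic cover of an interval has at most two members of each height.

Let $J$ be dyadic with $|J|\ge m$, and divide it into $m$ equal subintervals, called cells. A *$J$-histogram* is a vector that vanishes outside $J$ and is constant on each cell. We denote by $H_J$ the orthogonal projection onto the $J$-histograms.

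## 3. GENERATING SCHEMES

### 3.1 Extended Hamming Scheme

For even $n$, EH3 draws a bit $S_0$ and a vector $S\in\{0,1\}^n$ and sets
$$\xi_x=(-1)^{S_0\oplus S\cdot x\oplus h_0(x)},\qquad h_0(x)=(x_1\vee x_2)\oplus\dots\oplus(x_{n-1}\vee x_n).$$
Without $h_0$ this is the 3-wise independent scheme BCH3. Four distinct EH3 variables whose indices XOR to zero have a constant product, which is $+1$ for some quadruples and $-1$ for others [19, Proposition 3]. On nonnegative data the negative products lower the variance and the positive ones raise it. Our aim is to keep only negative terms.

### 3.2 Scrambled Rudin–Shapiro Scheme (RS3)

The seed consists of $S_0$, $S$, and bits $A_1,\dots,A_{n-1}$ and $B_2,\dots,B_{2n-2}$. These $4n-3$ bits are independent and uniform. An index $x$ is first mapped to $y=Ux$, where
$$y_j=x_j\oplus\bigoplus_{l=j+1}^{n}(A_{l-j}\oplus B_{n+l-2j})\,x_l .\tag{2}$$
We then put
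$$h(y)=\bigoplus_jy_jy_{j+\mu},\qquad \sigma(x)=(-1)^{S_0\oplus S\cdot y\oplus h(y)},\qquad c(x)=(y_1,\dots,y_\mu),$$
and define the $m$ families by
$$\xi^t_x=\sigma(x)\,(-1)^{t\cdot c(x)}.\tag{3}$$

For $\mu=1$, $(-1)^{h(y)}$ is the Golay–Rudin–Shapiro sequence [9, 18]. The map $U$ is a short-seed form of Matoušek's linear scrambling [14]. Scrambling a structured object so that it is never worse than plain Monte Carlo, and is better on regular inputs, is an idea taken from Owen's work on numerical integration [16].

The map $U$ is linear and invertible, preserves $\mathrm{top}$, and maps dyadic intervals to dyadic intervals. Each bit in (2) is a dot product with a shifted window of the seed, so it costs $O(1)$ time. Given $U$, each family (3) is BCH3 up to a permutation of the indices and fixed signs. Each family is therefore 3-wise independent.

Define $Z(r)\in\mathbb R^m$ by $Z(r)_c=\sum_{x:\,c(x)=c}\sigma(x)r_x$. The counters $X_t(r)$ are the Hadamard transform of $Z(r)$, so
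$$X=\langle Z(r),Z(s)\rangle.\tag{4}$$
One may store either the counters $X_t$ or the vector $Z$, which has the layout of a Count-Sketch [4].

### 3.3 Independence of the Scrambling

The analysis needs only one distributional property of $U$.

**Proposition 1.** *Let $u,v\in I$ be nonzero, with $p=\mathrm{top}(u)\ne q=\mathrm{top}(v)$. The bits $(Uu)_j$ for $1\le j<p$ and $(Uv)_j$ for $1\le j<q$ are jointly independent and uniform.*

*Proof.* These bits are affine functions of $(A,B)$, so it suffices to show that no nonempty XOR of them is constant. Grouping by position, such an XOR has the form $\bigoplus_{j\in K}(Uz^j)_j$. Here $K\neq\emptyset$, $z^j\in\{u,v,u\oplus v\}$, and $j<\mathrm{top}(z^j)\in\{p,q\}$.

The highest $A$-variable in term $j$ has index $\mathrm{top}(z^j)-j$. The highest $B$-variable has index $n+\mathrm{top}(z^j)-2j$. Among terms with the same top, both indices are strictly largest for the least $j$. If only one top occurs, these variables do not cancel.

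Otherwise, let $j$ and $j'$ be the least positions with tops $p$ and $q$. Cancellation of the highest $A$-variable requires $p-j=q-j'$. Cancellation of the highest $B$-variable requires $p-2j=q-2j'$. Together these give $p=q$, a contradiction. ∎

Since $n\ge2$, it follows in particular that for any single $u\neq0$ the bits of $Uu$ below $\mathrm{top}(u)$ are independent and uniform.

## 4. FAST RANGE-SUMMATION

### 4.1 Dyadic Intervals

Let $D$ be dyadic of height $p$. The bits of $y=Ux$ above position $p$ are the same for all $x\in D$, so we may define
$$c(D)=(y_{p+1},\dots,y_{p+\mu}),\qquad \sigma(D)=(-1)^{S_0\oplus\bigoplus_{j>p}y_j(S_j\oplus y_{j+\mu})}.$$
For $D=\{x\}$ these are $c(x)$ and $\sigma(x)$. Let $\delta_c$ denote the unit vectors of $\mathbb R^m$, and define linear maps $T_p$ by
$$T_p\delta_c=\delta_{(0,c_1,\dots,c_{\mu-1})}+(-1)^{S_p\oplus c_\mu}\,\delta_{(1,c_1,\dots,c_{\mu-1})}.$$
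Applying $T_p$ to a vector takes $O(m)$ time. The next identity is the counterpart of the EH3 formula in [19, Theorem 2].

**Theorem 1.** *For every dyadic interval $D$ of height $p$,*
$$Z(\mathbf 1_D)=\sigma(D)\,T_1T_2\cdots T_p\,\delta_{c(D)}.$$

*Proof.* The case $p=0$ is the definition of $Z$. For $p\ge1$, put $c=c(D)$ and let $D_z$ be the half of $D$ on which $y_p=z$. Then
$$c(D_z)=(z,c_1,\dots,c_{\mu-1}),\qquad\sigma(D_z)=\sigma(D)(-1)^{z(S_p\oplus c_\mu)}.\tag{5}$$
Hence $\sum_z\sigma(D_z)\delta_{c(D_z)}=\sigma(D)T_p\delta_c$. Apply the induction hypothesis to both halves. ∎

**Example 1.** Take $n=3$, $m=2$ and the all-zero seed. The signs $\sigma(0),\dots,\sigma(7)$ are $+,+,+,-,+,+,-,+$, and $c(x)=x\bmod2$. The two halves of $I$ have sketches $(2,0)$ and $(0,2)$. The two halves of $[4,7]$ have sketches $(1,1)$ and $(-1,1)$. At both scales the two sketches are orthogonal, and their squared norms are the interval lengths.

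### 4.2 General Intervals

An update $(\alpha,\beta,\lambda)$ adds $\lambda\mathbf 1_{[\alpha,\beta]}$ to the frequency vector. The maps $T_p$ do not depend on the interval, so many updates can share one application of each. Algorithm 1 does this.

**Algorithm 1** RS3Batch(list of updates)

```
1. For each update (α, β, λ) create endpoints (α, −λ) and (β, λ)
2. Give each endpoint its own current interval D ← I;  C ← 0
3. for p = n down to 1 do
4.     C ← T_p C
5.     for each endpoint (x, λ), with current interval D, do
6.         if x_p = 1 then
7.             D' ← lower half of D;  C[c(D')] ← C[c(D')] + λ σ(D')
8.         D ← the half of D that contains x
9. For each update (α, β, λ):  C[c(β)] ← C[c(β)] + λ σ(β)
10. Z ← Z + C
```

**Theorem 2.** *(a) Let $[\alpha,\beta]$ have length $\ell$. After $U\alpha$ and $U\beta$ are computed in $O(n)$ time, the sum $\sum_{i=\alpha}^{\beta}\xi^t_i$ takes $O(1+\log\ell)$ time and $O(1)$ words for each $t$.*

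*(b) With $O(m)$ words, the entire sketch can be maintained in $O(n)$ worst-case time per update. An estimate then takes $O(mn)$ time.*

*Proof.* (a) By (5), the sum of $\xi^t$ over a dyadic $D$ of height $p$ is $\sigma(D)g_p(c(D))$, where
$$g_0(c)=(-1)^{t\cdot c},\qquad g_p(c)=\sum_{z\in\{0,1\}}(-1)^{z(S_p\oplus c_\mu)}g_{p-1}(z,c_1,\dots,c_{\mu-1}).$$
By induction, $g_p$ is a scalar times a product of one factor for each bit $c_k$, of the form $(-1)^{\theta c_k}$ or $[c_k=\theta]$. Indeed, summing over $z$ replaces the factor $(-1)^{\theta z}$ by $2[c_\mu=\theta\oplus S_p]$, or the factor $[z=\theta]$ by $(-1)^{\theta S_p}(-1)^{\theta c_\mu}$. The other factors move by one position. Thus a scalar and two bit masks describe $g_p$, and it is updated and evaluated in $O(1)$ time.

A member $D\neq I$ of the minimal dyadic cover is a half of a dyadic interval containing some $x\in\{\alpha,\beta\}$. If $D$ has height $p$, its scrambled bits above $p$ are those of $Ux$, with bit $p+1$ flipped when $x\notin D$. So $\sigma(D)$ and $c(D)$ cost $O(1)$ time. Processing the cover by increasing height proves (a).

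(b) We have $\mathbf 1_{[\alpha,\beta]}=\mathbf 1_{[0,\beta)}-\mathbf 1_{[0,\alpha)}+\mathbf 1_{\{\beta\}}$. For an endpoint $x$, the intervals $D'$ of line 7 partition $[0,x)$. An entry inserted in round $p$ is later multiplied by $T_{p-1},\dots,T_1$, so Algorithm 1 is correct by Theorem 1.

Each endpoint carries $\sigma(D)$ and $c(D)$, which (2) and (5) update in $O(1)$ time. A batch of at most $m$ updates therefore costs $O(mn)$. To obtain a worst-case bound we use standard double buffering, as in [10]. While one buffer of $m$ updates fills, each arrival performs $O(n)$ steps of the processing of the other. A query processes both buffers and evaluates (4). ∎

## 5. SIZE OF JOIN ESTIMATION

### 5.1 Variance for EH3

Rusu and Dobra note that EH3 has bad inputs. The following computation shows how bad they can be.

**Proposition 2.** *For even $n$ there is $r\in\{0,1\}^I$ for which the self-join estimator with $m$ independent EH3 families has variance at least $(N/8-1/2)\,V(r,r)/m$.*

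*Proof.* Let $K$ be a level set of $h_0$ with $|K|\ge N/2$, and let $r=\mathbf 1_K$. With probability $1/N$ a family has $S=0$, and then its estimate is $|K|^2$. Its variance is thus at least $|K|^4/N-|K|^2\ge(N/4-1)|K|^2$. Finally, $V(r,r)\le2|K|^2$. ∎

### 5.2 Variance for RS3

For an unordered pair $e=\{i,j\}$ of distinct indices, put
$$G_e=\sigma(i)\sigma(j)\,[c(i)=c(j)],\qquad a_e=r_is_j+r_js_i,\qquad p(e)=\mathrm{top}(i\oplus j).$$
By (4),
$$X-\langle r,s\rangle=\sum_ea_eG_e.\tag{6}$$

Call $e'$ *adjacent* to $e=\{i,j\}$, written $e\sim e'$, if $e'=\{i\oplus v,j\oplus v\}$ for some $v\ne0$ with $\mathrm{top}(v)=p(e)-\mu$. This relation is symmetric. Adjacent pairs are disjoint and have the same value of $p$. A pair $e$ has $2^{p(e)-\mu-1}$ neighbors if $p(e)>\mu$, and none otherwise.

**Proposition 3.** *We have $E[G_e]=0$ and*
$$E[G_eG_{e'}]=\begin{cases}1/m&\text{if }e=e'\text{ and }p(e)>\mu,\\-2^{1-p(e)}&\text{if }e\sim e',\\0&\text{otherwise.}\end{cases}$$

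*Proof.* Let $e=\{i,j\}$, $u=i\oplus j$, $p=p(e)$ and $w=Uu$. Since $w\ne0$, averaging over $S$ gives $E[G_e]=0$. Next, $G_e^2$ is the indicator of $w_1=\dots=w_\mu=0$. This event is impossible if $p\le\mu$, because $w_p=1$. If $p>\mu$, it has probability $1/m$ by Proposition 1.

Now let $e'=\{k,l\}\ne e$. Averaging over $S$ gives zero unless $k\oplus l=u$, so assume that $e'=\{i\oplus v,j\oplus v\}$ with $v\notin\{0,u\}$. Replacing $v$ by $v\oplus u$ if necessary, assume also that $q=\mathrm{top}(v)\ne p$. Then $e\sim e'$ exactly when $q=p-\mu$.

Put $w'=Uv$. The four scrambled indices are $y$, $y\oplus w$, $y\oplus w'$ and $y\oplus w\oplus w'$, where $y=Ui$. Summing the quadratic function $h$ over them gives
$$G_eG_{e'}=[w_1=\dots=w_\mu=0]\;(-1)^{\bigoplus_d w'_d(w_{d+\mu}\oplus w_{d-\mu})}.$$

Condition on $w$. By Proposition 1 the bits $w'_1,\dots,w'_{q-1}$ remain independent and uniform, while $w'_q=1$ and all higher bits vanish. The conditional expectation is therefore zero unless $w_1=\dots=w_\mu=0$ and $w_{d+\mu}=w_{d-\mu}$ for $1\le d<q$. By induction on $d$, these conditions are equivalent to $w_1=\dots=w_{q+\mu-1}=0$. Hence
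$$E[G_eG_{e'}]=E\big[\,[w_1=\dots=w_{q+\mu-1}=0]\,(-1)^{w_{q+\mu}}\big].$$

If $p<q+\mu$, the indicator vanishes because $w_p=1$. If $p>q+\mu$, the bit $w_{q+\mu}$ is uniform and independent of the lower bits, so the expectation is zero. If $p=q+\mu$, the sign is $-1$ and the event has probability $2^{1-p}$. ∎

No covariance between distinct pairs is positive, and each row of the covariance matrix sums to zero. The matrix is thus the Laplacian of a weighted graph, which gives the main result.

**Theorem 3.** *The RS3 estimator is unbiased, and*
$$\mathrm{Var}(X)=\sum_{\{e,e'\}:\,e\sim e'}2^{1-p(e)}(a_e-a_{e'})^2.\tag{7}$$
*Consequently $\mathrm{Var}(X)\le V(r,s)/m$ for all nonnegative $r,s$, and $\mathrm{Var}(X)\le2V(r,s)/m$ for all real $r,s$.*

*Proof.* For $p(e)>\mu$, the weights of the edges at $e$ sum to $2^{p(e)-\mu-1}2^{1-p(e)}=1/m$. Unbiasedness and (7) now follow from (6) and Proposition 3.

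For nonnegative inputs all $a_e$ are nonnegative, so $(a_e-a_{e'})^2\le a_e^2+a_{e'}^2$. Then (7) is at most $\frac1m\sum_ea_e^2=V(r,s)/m$. For real inputs use $(a_e-a_{e'})^2\le2a_e^2+2a_{e'}^2$. ∎

### 5.3 Low-Skew Data

Proposition 5 of [19] states that EH3 is exact on uniform data. RS3 is exact on an $m$-dimensional space for every dyadic interval of size at least $m$, simultaneously. No linear map into $\mathbb R^m$ preserves inner products on a space of larger dimension.

**Theorem 4.** *For all real $r,s$ and every dyadic $J$ with $|J|\ge m$,*
$$\mathrm{Var}(X)\le\frac4m\Big(\|r\|^2\|s\|^2-\|H_Jr\|^2\|H_Js\|^2\Big).\tag{8}$$
*In particular, $X=\langle r,s\rangle$ for every seed when $r$ and $s$ are $J$-histograms. Also,*
$$\mathrm{Var}(X)\le2V(\hat r,\hat s)/m,\tag{9}$$
*where $\hat r,\hat s$ are the coefficient vectors in the orthonormal Haar basis.*

*Proof.* First let $r,s$ be $J$-histograms, where $J$ has height $b$. Consider adjacent pairs $e=\{i,j\}$ and $e'=\{i\oplus v,j\oplus v\}$.

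- If $p(e)>b$, neither pair is contained in $J$, so $a_e=a_{e'}=0$.
- If $p(e)\le b$, then $\mathrm{top}(v)\le b-\mu$. Both $r$ and $s$ are constant on all dyadic intervals of height $b-\mu$, so again $a_e=a_{e'}$.

By (7) the estimate is exact.

For a real $N\times N$ matrix $M$, put $\mathrm{Err}(M)=\sum_{i<j}(M_{ij}+M_{ji})G_{\{i,j\}}$. This is linear in $M$, and (6) equals $\mathrm{Err}(rs^\top)$. The argument for real inputs in Theorem 3 applies to arbitrary coefficients $a_e$, so
$$\mathrm{Var}(\mathrm{Err}(M))\le\frac1m\|M+M^\top\|_F^2\le\frac4m\|M\|_F^2.\tag{10}$$

By the first part, $M=rs^\top-(H_Jr)(H_Js)^\top$ has the same error as $rs^\top$. Its squared Frobenius norm is the expression in parentheses in (8), which proves (8).

Since $m\ge2$, each Haar basis vector $\psi$ is a $J$-histogram for some $J$, so $\mathrm{Err}(\psi\psi^\top)=0$. We may therefore also take $M=rs^\top-\sum_\psi\hat r_\psi\hat s_\psi\psi\psi^\top$. Computing in the Haar basis gives $\|M+M^\top\|_F^2=2V(\hat r,\hat s)$, and (10) yields (9). ∎

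The expression in parentheses in (8) is at most
$$\|r-H_Jr\|^2\|s\|^2+\|r\|^2\|s-H_Js\|^2.\tag{11}$$
For instance, suppose both vectors have entries in $[0,1]$ and consecutive entries differ by at most $1/N$. Then $\|r-H_Ir\|^2\le N/(4m^2)$, and likewise for $s$, so $\mathrm{Var}(X)\le2N^2/m^3$.

A short interval may straddle the midpoint of a much longer dyadic interval. A random shift removes this dependence on alignment. *Shifted RS3* draws an independent uniform $\tau\in I$ and applies RS3 for a domain of size $2N$ to the indices $x+\tau$. It uses $5n+1$ bits. Unbiasedness, the running times and the two inequalities of Theorem 3 are unchanged, since they hold for each $\tau$.

**Corollary 1.** *Let $r,s$ be nonnegative and supported in a common interval $K$ of length $L$, which the sketch need not know. Let $F$ be their largest entry. Extend them by zero to $\mathbb Z$, and suppose $\sum_i|r_{i+1}-r_i|$ and $\sum_i|s_{i+1}-s_i|$ are at most $W$. Then shifted RS3 satisfies*
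$$\mathrm{Var}(X)\le(4\mu+6)\,\frac{L^2F^3W}{m^2}.$$

*Proof.* Fix $\tau$, and let $J$ be the smallest dyadic interval containing $K+\tau$. If $|J|\le m$, the estimate is exact. Otherwise, the oscillations of the shifted vector $r$ on the cells of $J$ are each at most $F$ and sum to at most $W$. Hence $\|r-H_Jr\|^2\le|J|FW/(4m)$, and likewise for $s$. Also $\|r\|^2,\|s\|^2\le LF^2$.

By (8) and (11), the conditional variance is at most $2|J|LF^3W/m^2$. By Theorem 3 it is also at most $2L^2F^4/m$. Since $F\le W$,
$$\mathrm{Var}(X\mid\tau)\le\frac{2LF^3W}{m^2}\min(|J|,mL).$$

For $g\le n$, the residue of $\tau$ modulo $2^g$ is uniform, so $\Pr[|J|>2^g]\le L/2^g$. For $g>n$ this probability is zero. We split $E[\min(|J|,mL)]$ into three parts:

- The event $|J|<2L$ contributes at most $2L$.
- Each of the $\mu$ events $|J|=2^{g+1}$ with $L\le2^g<mL$ contributes at most $2L$.
- The remaining event has probability at most $1/m$ and contributes at most $L$.

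The total is at most $(2\mu+3)L$. The conditional mean of $X$ does not depend on $\tau$, so averaging the conditional variance completes the proof. ∎

For the self-join of an arbitrary interval of length $L$, this gives $(8\mu+12)L^2/m^2$. The 4-wise variance is $2L(L-1)/m$.

### 5.4 RS3 Cannot Be Dominated

Theorems 3 and 4 show that RS3 is never worse than 4-wise independence on nonnegative inputs and is sometimes strictly better. No further improvement of this kind is possible.

**Theorem 5.** *Let $\Phi$ be any random real $m\times N$ matrix such that $X'=\langle\Phi r,\Phi s\rangle$ is unbiased for all $r,s$. Suppose that $\mathrm{Var}(X')$ is at most the RS3 variance for all nonnegative $r,s$. Then the two variances are equal for all $r,s$.*

*Proof.* Let $\phi_i$ be the columns of $\Phi$, and put $G'_{ij}=\langle\phi_i,\phi_j\rangle$. Call a dyadic interval of size $m$ a block. RS3 is exact when both inputs are supported in one block, and when $r=s=\mathbf 1_I$. The same must hold for $\Phi$. Thus, almost surely, the columns in each block form an orthonormal basis of $\mathbb R^m$, and $\|\Phi\mathbf 1_I\|^2=N$. In particular, $X'-\langle r,s\rangle=\sum_ea_eG'_e$, where the $G'_e$ are bounded and have mean zero.

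*Equal pairs.* Let $D$ be a block and $i\notin D$. For $j\in D$, the input $(\mathbf 1_{\{i\}},\mathbf 1_{\{j\}})$ gives $E[(G'_{ij})^2]\le1/m$. Parseval's identity gives $\sum_{j\in D}(G'_{ij})^2=1$, so all these inequalities are equalities. Within a block, both $G'_e$ and $G_e$ vanish. Hence $E[(G'_e)^2]=E[G_e^2]$ for every $e$.

*Pairs sharing one index.* For distinct $i,j,k$, the input $(\mathbf 1_{\{i\}},\mathbf 1_{\{j,k\}})$ and Proposition 3 now give $E[G'_{ij}G'_{ik}]\le0$. By Parseval's identity on a block $D$,
$$N=\sum_{i\in D}E\big[\langle\phi_i,\Phi\mathbf 1_I\rangle^2\big]=m\Big(1+\frac{N-m}{m}\Big)+\sum_{i\in D}\ \sum_{\substack{j\ne k\\ j,k\ne i}}E[G'_{ij}G'_{ik}].$$
The last sum is zero and has no positive term. So all its terms vanish, as they do for RS3.

*Disjoint pairs.* Only disjoint pairs can now contribute to $\Delta(r,s)=\mathrm{Var}(X')-\mathrm{Var}(X)$. Therefore $\Delta$ is a linear combination of monomials $r_ir_ks_js_l$ with four distinct indices. The coefficient of this monomial is $\Delta(\mathbf 1_{\{i,k\}},\mathbf 1_{\{j,l\}})\le0$. The coefficients sum to $\Delta(\mathbf 1_I,\mathbf 1_I)=0$, so all of them are zero. ∎

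The theorem does not say that RS3 is best on each input. It says that a gain on one nonnegative input must be paid for on another.

## 6. COMPARISON WITH EARLIER SKETCHES

The comparison is analytical; we report no experiments. Table 1 lists sketches that accept interval updates.

| Scheme | Variance | Total seed | Time per interval of length $\ell\ge 2$ |
|---|---|---|---|
| EH3 [8, 19] | can be $\Omega(N)\,V/m$ | $m(n+1)$ bits | $O(m\log\ell)$ |
| Reed–Muller subcode [3] | $V/m$ | $O(mn)$ bits | $O(mn^3)$, by the bound stated there |
| Dyadic simulation [15] | $V/m$, with ideal sampling | $O(mn)$ hash functions | $O(mn)$ splits |
| Count-Sketch of Haar coefficients, following [6] | $V(\hat r,\hat s)/m$ | $O(n)$ bits | $O(n)$ |
| RS3 | at most $V/m$ and at most $2V(\hat r,\hat s)/m$ | $4n-3$ bits | $O(n+m\log\ell)$, or $O(n)$ with buffers |

Table 1: Sketches with $m$ counters on nonnegative inputs. Buffers are not counted as counters.

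Sketching in the Haar domain is fast, but its variance is not comparable with $V/m$. It is positive for the self-join of a single point, where $V=0$. For the self-join of $[0,N/2)$ it is $N^2/(4m)$. RS3 is exact in both cases.

For point updates, Count-Sketch has variance $V/m$ [4, 5] and constant update time, whereas RS3 needs $O(n)$ time per point. Several variance reductions are known in that setting. Fixed-length binning [13] multiplies $V/m$ by $(N-m)/(N-1)$, which is close to 1 when $N\gg m$. Control variates [17] improve each atomic estimator using side information, and the average of $m$ independent copies still has variance proportional to $1/m$. A median of three Count-Sketches has variance $O(\|r\|_1^2\|s\|_1^2/m^2)$ [11]. That bound helps on skewed data, but it does not improve on $V/m$ for the self-join of an interval much longer than $m$. Further variance calculations for hashed inner-product estimators appear in [12].

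## 7. CONCLUSIONS

Rusu and Dobra observed that negative fourth moments can make a 3-wise independent scheme more accurate than a 4-wise independent one. RS3 turns this observation into a guarantee for every nonnegative input. It enlarges the class of inputs that are estimated exactly, uses one short seed for the whole sketch, and cannot be dominated in the sense of Theorem 5.

The results concern variance on a one-dimensional domain, and signed inputs may lose a factor of two. We do not know whether the same domination can be combined with fast summation over rectangles.
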